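\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\bd}{\mathbf}
\newcommand{\mc}{\mathcal}
\newcommand{\pmin}{\bd p_{\min}}
\newcommand{\pmax}{\bd p_{\max}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Real}{Re}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\begin{document}

\title{An Exact Maximum-Demand Test for Local Voltage Control in Radial Networks with Ordered R/X Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang, Dom\'{i}nguez-Garc\'{i}a and Tse proposed to certify a communication-free voltage controller over a box of active power injections by checking diagonal stability of a sensitivity matrix at the maximum demand. Their argument approximates that matrix. We study local convergence under the exact AC equations, for balanced radial networks with unconstrained reactive power at every bus and line angles smaller than the impedance angles. Suppose that the reference voltages are equal, that R/X does not decrease away from the feeder, and that each bus ranges from its peak demand to a peak export that is no larger. We show that one set of local gains works for the whole box if and only if a linear-time test passes at the maximum demand. This condition is strictly weaker than diagonal stability, and when it fails no constant gain matrix works, even with communication. For arbitrary R/X ratios, references and boxes, we give a linear-time sufficient test with explicit gains. Without the ordering of R/X, the original one-point criterion is false for the exact equations. Three-bus examples illustrate the results.
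\end{abstract}

\section{Introduction}
Rooftop solar, storage and electric vehicles make the active power injections of a distribution network vary over a wide range. The inverters of these distributed energy resources can counter the resulting voltage changes with reactive power. The simplest scheme needs no communication: each bus integrates its own voltage error. Its gains must be fixed before the injections are known. A planner therefore has to decide whether one choice of gains works for every injection vector in a box $\mc P$.

Zhang, Dom\'{i}nguez-Garc\'{i}a and Tse \cite{ZDT} proposed to decide this at a single point. Let $\bd M(\bd p)$ be the sensitivity of the squared voltage magnitudes to the reactive injections. Their main result \cite[Thm.~2]{ZDT} states, under an angle condition, that diagonal stability of $\bd M$ at the maximum demand $\pmin$ implies diagonal stability, and hence convergence, throughout $\mc P$. The argument uses a truncated expansion of $\bd M$, and the criterion is only offered as a sufficient one.

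We keep their setting: a balanced radial network, unconstrained reactive power at every bus, and line angles smaller than the impedance angles. We use the exact AC equations, and convergence always means geometric convergence from a neighborhood of the regulated state. The results are as follows.
\begin{enumerate}
\item For any R/X ratios, reference profile and box, a backward sweep gives a sufficient condition for one set of gains to work on all of $\mc P$. The gains are explicit and take linear time to compute (Theorem~\ref{thm:gen}).
\item Suppose that R/X does not decrease away from the feeder, the profile is flat, and $\bd 0\le\pmax\le-\pmin$. Then a sweep at $\pmin$ alone is \emph{necessary and sufficient}. It passes exactly when the power flow Jacobian is nonsingular on $\mc P$, and a full gain matrix can do no better. Theorem~\ref{thm:main} proves this under somewhat weaker assumptions. The hypothesis of \cite{ZDT} implies ours, but not conversely.
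\item An arbitrarily small decrease of R/X between two lines can make \cite[Thm.~2]{ZDT} false for the exact $\bd M$ (Proposition~\ref{prop:counter}).
\item For a flat profile and a common ratio $R/X\ge2\sqrt2$, the sweep passes on every tree at every demand that meets the angle condition. The constant $2\sqrt2$ is sharp (Theorem~\ref{thm:depth}).
\end{enumerate}

Much of the later theory of local control uses the linearized branch flow model \cite{FCL,QLD,ZL,Zhou}. It obtains global convergence and can accommodate reactive limits or delays. In that model $\bd M$ is constant and positive definite, so the dependence on loading disappears. For the exact equations, Dvijotham, Mallada and Simpson-Porco \cite{DMS} characterize the high-voltage solution under a common R/X ratio. They find a symmetric Jacobian in rotated injections, which suggested our Lyapunov function, although $\bd M$ itself is not symmetric. Aolaritei, Bolognani and D\"orfler \cite{ABD} analyze the Jacobian by continuation from zero load when active and reactive flows are nonnegative. Dai \cite{Dai} allows some reverse flow and works with regularity of subtrees. These three papers concern the power flow solution rather than the choice of gains. Me\v{s}ter \cite{Mester} shows that checking the corners of a box can fail for the voltage magnitudes themselves. Monotone R/X ratios are a familiar hypothesis for convex relaxations \cite{GLTL}. We know of no earlier necessary and sufficient one-point test for this controller on lossy networks.

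Section~\ref{sec:model} sets up the model and Section~\ref{sec:alg} recalls the controller. The results are stated in Section~\ref{sec:conv} and illustrated in Section~\ref{sec:case}. Section~\ref{sec:con} concludes, and the Appendix contains the proofs.

\section{Model and Problem Formulation}\label{sec:model}
The network is a tree on buses $0,\dots,n$, rooted at the feeder $0$. Line $k$ joins bus $k\ge1$ to its parent, and $\mc T_k$ consists of $k$ and its descendants. In a formula for line $k$, the index $i$ denotes the parent of $k$ and the index $c$ runs over the children of $k$. Empty sums and maxima are $0$.

Line $k$ has impedance $z_k=r_k+jx_k=|z_k|e^{j\phi_k}$ with $r_k\ge0$ and $x_k>0$, and there are no shunts. Put $\kappa_k=r_k/x_k=\cot\phi_k$ and $b_k=x_k/|z_k|^2$. For bus voltages $V_k$, let
\[
u_k=|V_k|^2,\qquad \rho_k=\sqrt{u_i/u_k},\qquad \theta_k=\angle V_i-\angle V_k,\qquad C_k=\rho_k\cos\theta_k .
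\]
Let $S_k'=P_k'+jQ_k'$ be the power sent into line $k$ and $S_k=P_k+jQ_k$ the power received at bus $k$. With injections $p_k+jq_k$, the AC equations are
\begin{equation}\label{eq:pf}
\bar z_kS_k=u_k(\rho_ke^{-j\theta_k}-1),\qquad S_k'=S_k+\frac{z_k|S_k|^2}{u_k},\qquad S_k=-p_k-jq_k+\sum_cS_c' .
\end{equation}
The feeder voltage is fixed, and vectors are indexed by $1,\dots,n$. The active injections lie in $\mc P=\{\bd p:\pmin\le\bd p\le\pmax\}$. The task is to adjust $\bd q$ so that $\bd u=\bd u^{ref}$. The profile is \emph{flat} if $u_k^{ref}=u_0$ for all $k$, and in that case we normalize $u_0=1$.

\subsection{Uniqueness of the Regulated State}
Throughout the paper we assume the following \emph{angle condition}. At $\bd u=\bd u^{ref}$, for both $\bd p=\pmin$ and $\bd p=\pmax$, equations \eqref{eq:pf} have a solution (with $\bd q$ free) in which $|\theta_k|<\phi_k$ for all $k$. This is the strict form of the condition in \cite{ZDT}, imposed at both corners. From \eqref{eq:pf},
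\begin{equation}\label{eq:P}
P_k=\frac{u_k}{|z_k|}\big(\rho_k\cos(\phi_k-\theta_k)-\cos\phi_k\big),\qquad
P_k'=\frac{u_k}{|z_k|}\big(\rho_k^2\cos\phi_k-\rho_k\cos(\phi_k+\theta_k)\big).
\end{equation}
Both have positive derivative in $\theta_k$ on $(-\phi_k,\phi_k)$. As in \cite{LTZ}, we can thus solve $P_k=-p_k+\sum_cP_c'$ from the leaves to the root. Every $\bd p\in\mc P$ has exactly one solution with all $|\theta_k|<\phi_k$, and $\theta_k$ and $P_k$ are nonincreasing in $\bd p$.

By the implicit function theorem, applied line by line, the required reactive injection is a smooth function $\bd q(\bd u,\bd p)$ near $\{\bd u^{ref}\}\times\mc P$. Let $\bd J(\bd p)=\partial\bd q/\partial\bd u$ at $\bd u^{ref}$. This is the reduced power flow Jacobian, whose singularity is the usual indicator of voltage collapse. When it is nonsingular, $\bd u$ is locally a smooth function of $(\bd p,\bd q)$, with sensitivity $\bd M(\bd p)=\partial\bd u/\partial\bd q=\bd J(\bd p)^{-1}$.

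\section{Local Control Algorithm}\label{sec:alg}
The controller of \cite{ZDT} is
\begin{equation}\label{eq:alg}
\bd q[t+1]=\bd q[t]-\bd D\,(\bd u[t]-\bd u^{ref}),\qquad \bd D=\diag(d_1,\dots,d_n),\quad d_k>0,
\end{equation}
where $\bd u[t]$ is given by the local solution just described. Replacing $\bd D$ by a full matrix $\bd K$ models a controller in which every bus sees every voltage.

\begin{defn}
A matrix $\bd K$ \emph{stabilizes} $\bd p$ if $\bd J(\bd p)$ is nonsingular and $\bd I-\bd K\bd M(\bd p)$ has spectral radius less than $1$.
\end{defn}

In that case the nonlinear iteration is a contraction, in a suitable norm, near $\bd q^*=\bd q(\bd u^{ref},\bd p)$. The same norm works for nearby $\bd p$. So if $\bd K$ stabilizes all of $\mc P$, compactness gives $\delta,A>0$ and $\lambda<1$, independent of $\bd p$, such that $\|\bd q[t]-\bd q^*\|\le A\lambda^t\|\bd q[0]-\bd q^*\|$ whenever $\|\bd q[0]-\bd q^*\|\le\delta$.

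The criterion in \cite{ZDT} is \emph{diagonal stability}: $\bd D\bd M+\bd M^T\bd D\succ0$ for some positive diagonal $\bd D$.

\section{Convergence of the Local Control Algorithm}\label{sec:conv}
We first treat one injection vector, then the whole box, and then the role of depth. From now on all line quantities are evaluated at $\bd u=\bd u^{ref}$.

\subsection{A Single Injection Vector}
The \emph{sweep} at $\bd p$ computes, from the leaves to the root,
\begin{subequations}\label{eq:sweep}
\begin{align}
\beta_k&=\sum_c\beta_c',\qquad \nu_k=\sum_c\big(\nu_c'+(\kappa_c-\kappa_k)\beta_c'\big),\\
\gamma_k&=2C_k\Big(1-\frac{\beta_k}{b_k}\Big)-\rho_k^2-2\Big(r_k+\frac{|z_k|^2P_k}{u_k}\Big)\nu_k,\\
\beta_k'&=\frac{b_k(1+\rho_k^2-2C_k)+(2C_k-1)\beta_k+2x_kP_k\nu_k/u_k}{\gamma_k},\qquad \nu_k'=\frac{\nu_k}{\gamma_k}.
\end{align}
\end{subequations}
The sweep \emph{passes} if every $\gamma_k$ is positive. The number $\gamma_k$ is the derivative of $u_i$ with respect to $u_k$ when the injections in $\mc T_k$ are frozen.

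\begin{lem}\label{lem:one}
(i) If $\bd M(\bd p)$ is diagonally stable, the sweep passes at $\bd p$. (ii) If the sweep passes at every $\bd p\in\mc P$, one positive diagonal $\bd D$ stabilizes every $\bd p\in\mc P$.
\end{lem}

When $\mc P$ is a single point, part (ii) can also be deduced from the theorem of Fisher and Fuller on nested principal minors \cite{FF}. The remaining work is to certify a whole box by a finite computation and to produce the gains.

\subsection{Stability Region}
Let $\hat\theta_k$ and $\hat P_k$ be the largest values of $|\theta_k|$ and $|P_k|$ at the two points $\pmin$ and $\pmax$, and let $\hat C_k=\rho_k\cos\hat\theta_k$. The \emph{worst-case sweep} is \eqref{eq:sweep} with $\hat C_k,\hat P_k$ in place of $C_k,P_k$, and with the factors $\kappa_c-\kappa_k$ and $2\hat C_k-1$ replaced by their absolute values. We mark its outputs with hats.

If it passes, define the gains as follows. Put
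\[
a_k=1-\kappa_k\tan\hat\theta_k>0,\qquad a=\min_ka_k,\qquad t_k=\frac{\tan\hat\theta_k}{\sin\phi_k},\qquad \omega_k=\hat\nu_k'+\frac{\hat\beta_k'}{\sin\phi_k}.
\]
From the leaves to the root, compute
\begin{subequations}\label{eq:gain}
\begin{align}
\Gamma_k&=\Big(1+2\sqrt{1+\rho_k^2-2\hat C_k}+2\rho_k|z_k|\omega_k\Big)\max\{1,\max_c\Gamma_c\},\\
\sigma_k&=\frac2{a_k}\max_c\big\{(\Gamma_c-1)|\kappa_c-\kappa_k|+\Gamma_c(t_k+t_c)\big\},\qquad
v_k=1+\sigma_k\sum_{m\in\mc T_k\setminus\{k\}}v_m .
\end{align}
From the root to the leaves, starting with $\Pi_0=1$ and $\sigma_0=\Xi_0=0$, compute
\begin{equation}
\Pi_k=(1+\sigma_i)\Pi_i,\qquad \Xi_k=\frac{\Xi_i}{\hat\gamma_k^2}+\frac{2\rho_kx_ku_k}{\hat\gamma_k},\qquad e_k=\frac{a_kv_k}{\Pi_k}.
\end{equation}
Finally set
\begin{equation}
\Omega=\sum_k\frac{e_k\Xi_k}{u_k^2},\qquad d_k=\frac{a}{13\,\Omega}\cdot\frac{e_k}{u_k}.
\end{equation}
\end{subequations}
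All of this takes $O(n)$ arithmetic operations and evaluations of elementary functions.

\begin{thm}\label{thm:gen}
Consider any radial network, reference profile and box satisfying the angle condition. If the worst-case sweep passes, the gains \eqref{eq:gain} stabilize every $\bd p\in\mc P$.
\end{thm}

The main theorem identifies a class on which this test loses nothing.

\begin{thm}\label{thm:main}
Assume the angle condition, and suppose that for every line $k$:
\begin{itemize}
\item[(H1)] $\kappa_c\ge\kappa_k$ for each child $c$, so R/X does not decrease away from the feeder;
\item[(H2)] $\rho_k\ge1$, so the reference voltage does not rise away from the feeder;
\item[(H3)] $|\theta_k(\pmax)|\le\theta_k(\pmin)$ and $|P_k(\pmax)|\le P_k(\pmin)$.
\end{itemize}
Then (a) below implies (b), (c) and (d). If also $\bd 0\in\mc P$ and the sweep passes at $\bd 0$, the four statements are equivalent.
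\begin{itemize}
\item[(a)] The sweep passes at $\pmin$.
\item[(b)] One positive diagonal $\bd D$ stabilizes every $\bd p\in\mc P$.
\item[(c)] One matrix $\bd K$, not necessarily diagonal, stabilizes every $\bd p\in\mc P$ at which $\bd J(\bd p)$ is nonsingular.
\item[(d)] $\bd J(\bd p)$ is nonsingular for every $\bd p\in\mc P$.
\end{itemize}
Under (a), the gains \eqref{eq:gain} can be used in (b).
\end{thm}

\begin{cor}\label{cor:flat}
Suppose that the profile is flat, (H1) holds, $\bd 0\le\pmax\le-\pmin$, and the angle condition holds at $\pmin$. Then it also holds at $\pmax$, and (a)--(d) are equivalent.
\end{cor}

In this class, local control therefore works right up to singularity of the power flow, and communication does not help a constant-gain integral controller. By Lemma~\ref{lem:one}(i), diagonal stability at $\pmin$ implies (a). Section~\ref{sec:case} shows that the converse fails.

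The bound on $\pmax$ in Corollary~\ref{cor:flat} cannot be multiplied by any factor larger than $1$. Indeed, on one lossless line $\gamma_1=2\cos\theta_1-1$, which vanishes at both $p_1=\pm\sqrt3\,b_1/2$. Nor can (H1) be dropped.

\begin{prop}\label{prop:counter}
Let $0\le\kappa_2<1/\sqrt3$ and $\kappa_1>\kappa_2$. There is a three-bus line network with these ratios, a flat profile, and a box with $\pmax=\bd 0$ satisfying the angle condition, for which $\bd M(\pmin)$ is diagonally stable but some $\bd p\in\mc P$ is stabilized by no positive diagonal $\bd D$.
\end{prop}

\subsection{Effects of Topology}
It is argued in \cite{ZDT} that deep networks need communication. Depth does limit the demand that can be served within the angle condition. On resistive enough networks it imposes no further limit.

\begin{thm}\label{thm:depth}
Suppose that the profile is flat and that all lines have the same ratio $\kappa$.
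\begin{itemize}
\item[(i)] Let $\kappa\ge2\sqrt2$. On every tree, the sweep passes at every $\pmin\le\bd 0$ that meets the angle condition. Hence one positive diagonal $\bd D$ stabilizes all $\bd p$ with $\pmin\le\bd p\le-\pmin$.
\item[(ii)] Let $0\le\kappa<2\sqrt2$. For every small enough $\theta>0$ there are a line network and a vector $\pmin\le\bd 0$, with all line angles equal to $\theta$, such that no matrix $\bd K$ stabilizes all $\bd p$ with $\pmin\le\bd p\le\bd 0$.
\end{itemize}
\end{thm}

\section{Case Studies}\label{sec:case}
Both examples are line networks on buses $0,1,2$ with a flat profile. All values are exact.

\emph{Convergence without diagonal stability.} Give both lines the admittance $1-j$, and let $\pmin=-(68/725,\,6/25)$. Then $\cos\theta_1=21/29$ and $\cos\theta_2=24/25$. The sweep gives $\gamma_2=23/25$ and $\gamma_1=215/667$, so by Corollary~\ref{cor:flat} one $\bd D$ stabilizes the box from $\pmin$ to $-\pmin$. However,
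\[
\bd M(\pmin)=\frac1{215}\begin{bmatrix}23&-229\\25&-90\end{bmatrix}
\]
has a negative diagonal entry, so it is not diagonally stable.

\emph{A lighter load can be worse.} Give line 1 the admittance $1-j$ and line 2 the admittance $-0.09j$. Fix $p_2=-81/1060$. Then $\cos\theta_2=28/53$, $\gamma_2=3/53$, and $\gamma_1=\frac12\cos\theta_1+\frac32\sin\theta_1-1$. At total demand $0.4$ we have $\cos\theta_1=4/5$ and
\[
\bd J=\begin{bmatrix}3&0\\0&0\end{bmatrix}+\frac{0.09}{56}\begin{bmatrix}3&-53\\-53&3\end{bmatrix}\succ0,
\]
so the criterion of \cite{ZDT} holds with $\bd D=\bd I$. Now lower the demand at bus 1 until the total is $0.24$. Then $\cos\theta_1=24/25$ and $\gamma_1=-0.1$. Hence $\det\bd M<0$, and \eqref{eq:alg} is unstable for all positive gains.

\section{Conclusion}\label{sec:con}
Under the exact AC equations, the maximum demand is not always the worst case for local voltage control. Under the hypotheses of Corollary~\ref{cor:flat} it is, and one sweep decides whether any fixed gains work on the whole box. For general networks we obtained only a sufficient test. Our convergence results are local and assume unconstrained control at every bus. The proofs use a Lyapunov matrix that is not diagonal, and we leave open whether diagonal stability itself passes from $\pmin$ to $\mc P$ under (H1)--(H3).

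\begin{thebibliography}{13}
\bibitem{ZDT} B.~Zhang, A.~D. Dom\'{i}nguez-Garc\'{i}a, and D.~Tse, ``A local control approach to voltage regulation in distribution networks,'' in \emph{Proc. North American Power Symposium}, 2013, arXiv:1307.0855.
\bibitem{FCL} M.~Farivar, L.~Chen, and S.~Low, ``Equilibrium and dynamics of local voltage control in distribution systems,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2013.
\bibitem{QLD} G.~Qu, N.~Li, and M.~Dahleh, ``Real-time decentralized and robust voltage control in distribution networks,'' arXiv:1606.08101, 2016.
\bibitem{ZL} H.~Zhu and H.~J. Liu, ``Fast local voltage control under limited reactive power: Optimality and stability analysis,'' arXiv:1510.07013, 2015.
\bibitem{Zhou} X.~Zhou, M.~Farivar, Z.~Liu, L.~Chen, and S.~Low, ``Reverse and forward engineering of local voltage control in distribution networks,'' arXiv:1801.02015, 2018.
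\bibitem{DMS} K.~Dvijotham, E.~Mallada, and J.~W. Simpson-Porco, ``High-voltage solution in radial power networks: Existence, properties, and equivalent algorithms,'' \emph{IEEE Control Syst. Lett.}, vol.~1, no.~2, pp. 322--327, 2017.
\bibitem{ABD} L.~Aolaritei, S.~Bolognani, and F.~D\"orfler, ``A distributed voltage stability margin for power distribution networks,'' arXiv:1612.00207, 2016.
\bibitem{Dai} X.~Dai, ``DistFlow and its conic relaxation: Regularity, monotonicity, and hybrid exactness via graph decomposition,'' arXiv:2610.41220, 2026.
\bibitem{Mester} M.~Me\v{s}ter, ``An exact componentwise voltage-monotonicity threshold for radial distribution networks,'' arXiv:2609.18988, 2026.
\bibitem{GLTL} L.~Gan, N.~Li, U.~Topcu, and S.~H. Low, ``Exact convex relaxation of optimal power flow in radial networks,'' \emph{IEEE Trans. Autom. Control}, vol.~60, no.~1, pp. 72--87, 2015.
\bibitem{LTZ} J.~Lavaei, D.~Tse, and B.~Zhang, ``Geometry of power flows and optimization in distribution networks,'' \emph{IEEE Trans. Power Syst.}, vol.~29, no.~2, pp. 572--583, 2014.
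\bibitem{FF} M.~E. Fisher and A.~T. Fuller, ``On the stabilization of matrices and the convergence of linear iterative processes,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~54, pp. 417--425, 1958.
\bibitem{BP} A.~Berman and R.~J. Plemmons, \emph{Nonnegative Matrices in the Mathematical Sciences}. SIAM, 1994.
\end{thebibliography}

\appendix[Proofs]
We use two lemmas. They are proved in the last two subsections, independently of the other results. Inductions run from the leaves to the root.

\begin{lem}\label{lem:det}
Let $H_m=2\rho_m|z_m|\sin(\phi_m-\theta_m)>0$. If $\gamma_m\ne0$ for all $m\in\mc T_k\setminus\{k\}$, the principal minor of $\bd J$ on $\mc T_k$ equals $\prod_{m\in\mc T_k}\gamma_m/H_m$. If all $\gamma_m$ are nonzero, then $\det\bd J=\prod_{m=1}^n\gamma_m/H_m$.
\end{lem}

\begin{lem}\label{lem:gain}
Put $W_k'=\nu_k'+(\kappa_k+j)\beta_k'$. Let $\hat\gamma_k>0$ and $\omega_k$ be any numbers such that $\gamma_k\ge\hat\gamma_k$ and $|W_k'|\le\omega_k$ throughout $\mc P$. Then the gains \eqref{eq:gain}, formed with these numbers, stabilize every $\bd p\in\mc P$.
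\end{lem}

\subsection{Proof of Lemma \ref{lem:one}}
(i) Congruence by $\bd J$ shows that $\bd D\bd M+\bd M^T\bd D\succ0$ is equivalent to $\bd D\bd J+\bd J^T\bd D\succ0$. Every principal submatrix of $\bd D\bd J$ then has a positive definite symmetric part, and so a positive determinant. Lemma~\ref{lem:det} and induction give $\gamma_k>0$ for all $k$.

(ii) The functions $\gamma_k$ and $W_k'$ are continuous on the compact set $\mc P$. Apply Lemma~\ref{lem:gain} with $\hat\gamma_k=\min_{\mc P}\gamma_k$ and $\omega_k=\max_{\mc P}|W_k'|$. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:gen}}
Fix $\bd p\in\mc P$. By monotonicity in $\bd p$, we have $C_k\ge\hat C_k>0$ and $|P_k|\le\hat P_k$. We show by induction that
\[
\gamma_k\ge\hat\gamma_k,\qquad|\beta_k'|\le\hat\beta_k',\qquad|\nu_k'|\le\hat\nu_k' .
\]
The bounds for the children give $|\beta_k|\le\hat\beta_k$ and $|\nu_k|\le\hat\nu_k$. Since $\hat\gamma_k>0$, we have $\hat\beta_k<b_k$. Therefore
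\[
\gamma_k\ge2C_k(1-\hat\beta_k/b_k)-\rho_k^2-2(r_k+|z_k|^2\hat P_k/u_k)\hat\nu_k\ge\hat\gamma_k,
\]
which also gives $|\nu_k'|\le\hat\nu_k'$. As $1+\rho_k^2-2C_k\ge0$,
\[
\gamma_k|\beta_k'|\le b_k(1+\rho_k^2-2C_k)+|2C_k-1|\hat\beta_k+2x_k\hat P_k\hat\nu_k/u_k .
\]
The right side decreases in $C_k$ because $\hat\beta_k<b_k$. It is thus at most $\hat\gamma_k\hat\beta_k'$, which completes the induction. Finally $|\kappa_k+j|=1/\sin\phi_k$, so $|W_k'|\le\omega_k$ and Lemma~\ref{lem:gain} applies. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:flat}}
Assume (a). By (H3), $\hat C_k$ and $\hat P_k$ equal $C_k$ and $P_k$ at $\pmin$. We claim that the worst-case sweep coincides with the sweep at $\pmin$. Suppose that this holds below $k$. By (H1), $\beta_k=\hat\beta_k\ge0$ and $\nu_k=\hat\nu_k\ge0$, so $\hat\gamma_k=\gamma_k>0$. This forces $2C_k>\rho_k^2\ge1$. The absolute value on $2\hat C_k-1$ therefore has no effect, and the claim follows. Theorem~\ref{thm:gen} gives (b), and (b) implies (c) and (d) by definition.

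For the converse, let $\bd 0\in\mc P$ and let the sweep pass at $\bd 0$. We use continuation from zero load, as in \cite{ABD,Dai}. Let $I$ be the set of $s\in[0,1]$ such that the sweep passes at $s\pmin$. It is relatively open and contains $0$. Since $s\pmin\le\bd 0$ and losses are nonnegative, all $P_k\ge0$ on this segment.

Let $s\in I$. If $\beta_k,\nu_k\ge0$, then
\[
0<\gamma_k\le2C_k-\rho_k^2\le1 .
\]
By (H2) this gives $2C_k>1$, and hence $\beta_k',\nu_k'\ge0$. By (H1) and induction, $0<\gamma_k\le1$ for all $k$. Lemma~\ref{lem:det} now yields
\begin{equation}\label{eq:low}
\gamma_k\ge\prod_m\gamma_m=\det\bd J\cdot\prod_mH_m\qquad(s\in I).
\end{equation}

The $H_m$ are bounded away from zero on $\mc P$ by compactness. Under (d), so is $|\det\bd J|$. Under (c), for $s\in I$ the eigenvalues of $\bd K\bd M$ lie in the open unit disc centered at $1$. Thus $\det\bd K\ne0$ and $|\det\bd J|>2^{-n}|\det\bd K|$.

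In either case \eqref{eq:low} bounds every $\gamma_k$ below on $I$ by a positive constant. We can then pass to limits in \eqref{eq:sweep}, line by line, so $I$ is closed. Hence $I=[0,1]$, which gives (a).

For the corollary, (H2) is clear, and at $\bd p=\bd 0$ all angles vanish and all $\gamma_k=1$. It remains to prove (H3) and the angle condition at $\pmax$. Let $\theta^*$ and $P^*$ be the values of $\theta_k$ and $P_k$ at $\pmin$. Losses are nonnegative, so $P^*\ge-\sum_{m\in\mc T_k}p_{\min,m}\ge0$ and $\theta^*\ge0$. Suppose that the lines below $k$ have been solved at $\pmax$. The flow $P$ required of line $k$ satisfies
\[
-P^*\le\sum_{m\in\mc T_k}p_{\min,m}\le-\sum_{m\in\mc T_k}p_{\max,m}\le P\le P^* .
\]
Since $\cos(\phi_k+\theta^*)+\cos(\phi_k-\theta^*)\le2\cos\phi_k$, formula \eqref{eq:P} gives $P_k\le-P^*$ at $\theta_k=-\theta^*$. So $P$ is attained at an angle in $[-\theta^*,\theta^*]$, as required. \hfill$\Box$

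\subsection{Proof of Proposition \ref{prop:counter}}
Fix line 1. Given $\beta>0$ and $b_2>0$, choose $\theta_2\in(0,\pi/3)$ with $b_2\big(1/(2\cos\theta_2-1)-1\big)=\beta$. This angle is admissible because $\phi_2>\pi/3$. The sweep gives $\gamma_2>0$, $\beta_1=\beta$, $\nu_1=(\kappa_2-\kappa_1)\beta$, and $\gamma_1=g(\theta_1)$, where
\[
g(\theta)=2\big(1-x_1\beta(1+\kappa_1\kappa_2)\big)\cos\theta+2x_1\beta(\kappa_1-\kappa_2)\sin\theta-1 .
\]
When $2x_1\beta(1+\kappa_1\kappa_2)=1$, we have $g(0)=0$ and $g'(0)>0$. Pick $0<\theta^*<\min\{\phi_1,\pi/3\}$ with $g(\theta^*)>0$. Then increase $\beta$ slightly, so that $g(0)<0<g(\theta^*)$. Let $\pmin$ be the injection vector with angles $(\theta^*,\theta_2)$.

Now let $b_2\to0$ with $\beta$ fixed. Since $\theta_2<\pi/3<\phi_2$, the flows on line 2 and their derivatives in $\bd u$ are $O(b_2)$. Hence $\pmin<\bd 0$ for small $b_2$, and $J_{11}(\pmin)\to(2\cos\theta^*-1)/H_1>0$. By Lemma~\ref{lem:det}, $J_{22}$ and $\det\bd J$ are also positive at $\pmin$. Such a $2\times2$ matrix is diagonally stable: take $d_1|J_{12}|=d_2|J_{21}|$, or a sufficiently extreme ratio $d_1/d_2$ if an off-diagonal entry vanishes. So $\bd M(\pmin)$ is diagonally stable.

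At $\bd p=(0,p_{\min,2})\in\mc P$ we have $\theta_1\to0$. Thus $\gamma_1<0$ and $\det\bd M<0$ for small $b_2$. For every positive diagonal $\bd D$, the matrix $\bd D\bd M$ then has a negative eigenvalue, and $\bd I-\bd D\bd M$ has an eigenvalue larger than $1$. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:depth}}
Here all $\nu_k=0$. Drop the line index, and write $C=\cos\theta$, $s=\sin\theta$ and $\eta=1-C$. Then
\[
P=b(s-\kappa\eta),\quad P'=b(s+\kappa\eta),\quad \gamma=2C\Big(1-\frac\beta b\Big)-1,\quad 1+\frac{\beta'}b=\frac{1-\beta/b}{\gamma}.
\]
For $\psi\ge0$, put $X=1-\psi P/b$ and $Y=1+\psi P'/b$. Using $s^2=\eta(1+C)$, we find
\begin{equation}\label{eq:chi}
2CXY-X-Y=-2\eta\,\chi(\psi),\qquad \chi(\psi)=C(1+C-\kappa^2\eta)\psi^2-\kappa(2C-1)\psi+1 .
\end{equation}

(i) Take $\psi=2/\kappa$. We prove by induction that $\gamma_k>0$ and $\beta_k'\le\psi P_k'$. Since $p_k\le0$, the bounds for the children give $\beta\le\psi P$, that is, $1-\beta/b\ge X$. Also $0\le\theta<\phi$, so $C>2\sqrt2/3$. Hence $X$ and $Y$ are positive, and
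\[
\chi(2/\kappa)=\frac{4C(1+C)}{\kappa^2}+4C^2-8C+3\le\frac32(3C-2)(C-1)\le0 .
\]
By \eqref{eq:chi}, $Y(2CX-1)\ge X>0$. Thus $\gamma\ge2CX-1>0$. The function $y\mapsto y/(2Cy-1)$ decreases for $2Cy>1$, so $1+\beta'/b\le X/(2CX-1)\le Y$. This completes the induction, and Corollary~\ref{cor:flat} gives the rest.

(ii) Take $0<\theta<\min\{\phi,\pi/3\}$ small enough that $\kappa^2<4C(1+C)$. The discriminant of $\chi$ is $\kappa^2-4C(1+C)$, so $\chi$ has no real root. Form a line network with $n$ lines, all with angle $\theta$, and choose $b_{k-1}(s-\kappa\eta)=b_k(s+\kappa\eta)$. Then $P_{k-1}=P_k'$, so bus $n$ carries the only load.

Let $\psi_k=\beta_k/P_k$. Then $\psi_n=0$ and $\psi_{k-1}=F(\psi_k)$, where $F$ is defined for $2CX(\psi)>1$ by
\[
Y(F(\psi))\,\big(2CX(\psi)-1\big)=X(\psi).
\]
The map $F$ does not depend on $k$ or $n$, it is increasing, and $F(0)>0$. If the sweep passed for every $n$, the iterates of $0$ would increase and stay in the bounded set where $2CX>1$. By \eqref{eq:chi}, their limit would be a root of $\chi$. So the sweep fails for some $n$, and Corollary~\ref{cor:flat} rules out every $\bd K$. \hfill$\Box$

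\subsection{Proof of Lemma \ref{lem:det}}
Perturb $\bd u$ by $\bd h$ at fixed $\bd p$, with $h_0=0$. To first order $\bd q$ changes by $\boldsymbol\xi=\bd J\bd h$. We eliminate the linearized equations from the leaves upward. For line $k$, whose index we omit, define real-linear maps on $\mathbb C$ by
\[
\mc U(f)=2\rho\Real(e^{j\theta}\bar zf),\qquad \mc E(f)=f+2z\Real(\bar Sf)/u_k .
\]
By \eqref{eq:pf}, $u_i=|u_k+\bar zS|^2/u_k$ and $S'=S+z|S|^2/u_k$. Differentiating gives
\begin{equation}\label{eq:lin}
h_i=(2C-\rho^2)h_k+\mc U(\delta S),\qquad \delta S'=\mc E(\delta S)-z|S|^2h_k/u_k^2 .
\end{equation}
Suppose that $\delta S_c'=-W_c'h_k-f_c'$ for each child. The balance at bus $k$ gives $\delta S_k=-W_kh_k-f_k$, where
\[
W_k=\sum_cW_c'=\nu_k+(\kappa_k+j)\beta_k,\qquad f_k=j\xi_k+\sum_cf_c' .
\]
From \eqref{eq:pf} and \eqref{eq:P},
\begin{gather*}
\mc U(1)=2(r+|z|^2P/u_k),\qquad \mc U(\kappa+j)=2C/b,\qquad z|S|^2/u_k^2=(\kappa+j)\,b\,(1+\rho^2-2C),\\
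\mc E(1)=1+(\kappa+j)\,2xP/u_k,\qquad \mc E(\kappa+j)=(2C-1)(\kappa+j).
\end{gather*}
So \eqref{eq:sweep} says that $\gamma_k=2C-\rho^2-\mc U(W_k)$ and $\gamma_kW_k'=\mc E(W_k)+z|S|^2/u_k^2$. The first equation of \eqref{eq:lin} becomes
\begin{equation}\label{eq:B}
\gamma_kh_k-h_i=U_k,\qquad U_k:=\mc U(f_k).
\end{equation}
If $\gamma_k\ne0$, the second becomes
\begin{equation}\label{eq:f}
\delta S_k'=-W_k'h_i-f_k',\qquad f_k':=\mc E(f_k)+W_k'U_k,
\end{equation}
which continues the induction.

Write \eqref{eq:B} as $\bd B\bd h=\bd H\boldsymbol\xi$, so that $\bd B=\bd H\bd J$. Number parents before children. Then $\bd B$ is lower triangular with diagonal entries $\gamma_k$. Since $f_k$ depends only on the $\xi_m$ with $m\in\mc T_k$, the matrix $\bd H$ is upper triangular, with diagonal entries $\mc U(j)=H_k$. Taking determinants gives $\det\bd J$. For the minor on $\mc T_k$, take $\bd h$ supported on $\mc T_k$ and use only the rows in $\mc T_k$. These rows involve no division by $\gamma_k$. \hfill$\Box$

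\subsection{Proof of Lemma \ref{lem:gain}}
Fix $\bd p\in\mc P$ and keep the notation above. By Lemma~\ref{lem:det}, $\bd M$ exists.

\emph{Step 1: a factorization of $\bd M$.} Put $\Lambda_k=1/(2C_kx_k\gamma_ku_k)$ and $\bd L=\bd B^T\diag(\Lambda_k)\bd B\succ0$. Let $\bd T=\diag(\bd u)\bd L\bd M$. By \eqref{eq:B},
\begin{equation}\label{eq:T0}
(\bd T\boldsymbol\xi)_k=\frac{U_k}{2C_kx_k}-\sum_c\frac{\rho_c^2U_c}{2C_cx_c\gamma_c}.
\end{equation}
Write $f_k=\zeta_k+j\mu_k$ and $f_k'=\zeta_k'+j\mu_k'$. On each line,
\begin{equation}\label{eq:ends}
\frac{U}{2Cx}=\mu+\kappa\zeta+(\zeta-\kappa\mu)\tan\theta,\qquad
\frac{\rho^2U}{2Cx\gamma}=\mu'+\kappa\zeta'-(\zeta'-\kappa\mu')\tan\theta .
\end{equation}
The first identity follows from $\rho e^{j\theta}\bar z=Cx(1+j\tan\theta)(\kappa-j)$.

For the second, regard $u_i$ and $S'$ as functions of $(u_k,S)$. They satisfy $u_iu_k=|u_i-\bar zS'|^2$, and $u_i-\bar zS'=u_k\rho e^{j\theta}$. Differentiate in the direction $h_k=U/\gamma$, $\delta S=-Wh_k-f$. By \eqref{eq:B} and \eqref{eq:f}, this direction has $h_i=0$ and $\delta S'=-f'$. We obtain $\rho^2U/\gamma=2\rho\Real(e^{-j\theta}\bar zf')$, which is the second identity.

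Substitute \eqref{eq:ends} and $f_k=j\xi_k+\sum_cf_c'$ into \eqref{eq:T0}:
\begin{equation}\label{eq:T}
(\bd T\boldsymbol\xi)_k=(1-\kappa_k\tan\theta_k)\xi_k+\sum_c\Big[(\kappa_k-\kappa_c)\zeta_c'+(\zeta_c'-\kappa_k\mu_c')\tan\theta_k+(\zeta_c'-\kappa_c\mu_c')\tan\theta_c\Big].
\end{equation}
Thus $a_k\le T_{kk}\le2$, and $T_{km}=0$ unless $m\in\mc T_k$.

\emph{Step 2: the off-diagonal entries.} Let $\boldsymbol\xi$ be the $m$th unit vector. Then $f_m=j$, and $f_k=f_k'=0$ unless $m\in\mc T_k$. Since $|z_k||S_k|/u_k=\sqrt{1+\rho_k^2-2C_k}$, equation \eqref{eq:f} gives
\[
|f_k'-f_k|\le\Big(2\sqrt{1+\rho_k^2-2\hat C_k}+2\rho_k|z_k|\omega_k\Big)|f_k| .
\]
By induction along the path from $m$ to the root, $|f_k'-j|\le\Gamma_k-1$. In particular $|\zeta_k'|\le\Gamma_k-1$ and $|f_k'|\le\Gamma_k$. For $m\in\mc T_k\setminus\{k\}$, only one child contributes to \eqref{eq:T}. Using $|\zeta-\kappa\mu|\le|f|\sqrt{1+\kappa^2}$, we get
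\[
|T_{km}|\le a_k\sigma_k/2 .
\]

\emph{Step 3: scaling.} We apply the Schur test with the classical diagonal scaling of M-matrices (see \cite[Ch.~6]{BP}). Put $w_k=\Pi_k/a_k$, so that $e_k=v_k/w_k$. The sum of $\sigma_k\Pi_k$ over the strict ancestors $k$ of $m$ telescopes to $\Pi_m-1$. Hence
\[
\sum_{m\ne k}|T_{km}|v_m\le\tfrac12a_kv_k,\qquad \sum_{k\ne m}|T_{km}|w_k\le\tfrac12a_mw_m .
\]
Let $\bd E=\diag(e_k)$ and $\bd R=\bd E^{-1/2}\bd T\bd E^{1/2}$, and let $\bd N$ be the off-diagonal part of $\bd R$. For real vectors $\bd y$ and $\bd y'$, the Cauchy--Schwarz inequality gives
\[
|\bd y^T\bd N\bd y'|\le\sum_{k\ne m}|T_{km}|\,|y_k|\sqrt{\frac{v_m}{v_k}}\;|y_m'|\sqrt{\frac{w_k}{w_m}}
\le\frac12\Big(\sum_ka_ky_k^2\Big)^{1/2}\Big(\sum_ma_m(y_m')^2\Big)^{1/2}.
\]
Therefore $\bd y^T\bd R\bd y\ge\frac a2\|\bd y\|_2^2$ and $\|\bd R\|_2\le\frac52$.

\emph{Step 4: a Lyapunov function.} Let $\epsilon=a/(13\Omega)$ and $\bd G=\bd E^{1/2}\diag(\bd u)^{-1}$. Then $\bd M\bd D=\epsilon\bd L^{-1}\bd G\bd R\bd G$. Row $k$ of $\bd B^{-1}$ is $1/\gamma_k$ times the sum of row $i$ and the $k$th unit vector, where row $0$ is read as zero. The two summands have disjoint supports, so
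\[
(\bd L^{-1})_{kk}=\frac{(\bd L^{-1})_{ii}}{\gamma_k^2}+\frac{2C_kx_ku_k}{\gamma_k}.
\]
Starting from the root, we get $(\bd L^{-1})_{kk}\le\Xi_k$. Bounding the norm by the trace gives $\|\bd G\bd L^{-1}\bd G\|_2\le\Omega$. For $\bd h^+=(\bd I-\bd M\bd D)\bd h$ and $\bd y=\bd G\bd h$,
\begin{align*}
(\bd h^+)^T\bd L\bd h^+-\bd h^T\bd L\bd h
&=-2\epsilon\,\bd y^T\bd R\bd y+\epsilon^2\,\bd y^T\bd R^T\bd G\bd L^{-1}\bd G\bd R\bd y\\
&\le-\epsilon\Big(a-\frac{25}4\epsilon\Omega\Big)\|\bd y\|_2^2\le-\frac{\epsilon a}2\|\bd y\|_2^2 .
\end{align*}
So $\bd I-\bd M\bd D$ has spectral radius less than $1$, and so does the similar matrix $\bd I-\bd D\bd M$. The matrix $\bd D$ does not depend on $\bd p$, which proves the lemma. \hfill$\Box$

\end{document}
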